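# Measuring the Gap between Entropy Regularization and Temperature Scaling in Label Shift Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The VRLS method of Wu et al. (2025) estimates label density ratios with a predictor trained under a Shannon entropy regularizer of strength $\zeta$. It is offered as an alternative to post-hoc calibration. We ask how far it differs from the simplest post-hoc method, temperature scaling. The *price* of the regularizer is the excess cross-entropy of its minimizer at the best temperature. For every $\zeta>0$ and every number of classes $m$, we determine the worst-case price exactly, over all distributions and all model classes closed under scaling. With $\kappa=\zeta\log m$ and $\zeta\le1$, it has order $\min\{\kappa^2,\kappa\}$. For convex classes the sharp order is $\min\{\kappa^4,\kappa\}$. Consequently, for small $\zeta$ and nondegenerate linear models, the VRLS ratios agree to second order with maximum likelihood ratios computed at temperature $1/(1-\zeta)$. Shannon entropy is the only continuous symmetric regularizer with price $o(\zeta)$, up to affine transformations. At $\zeta=1$, the value used by Wu et al., the worst-case price is $\log m$ even for logistic regression.

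## 1 Introduction

Under *label shift*, class proportions change between training and testing while the class-conditional distributions stay fixed. Correcting for it requires the ratios $p^{\rm te}(y)/p^{\rm tr}(y)$. Maximum Likelihood Label Shift estimation (MLLS) computes them from a probabilistic predictor (Saerens et al., 2002; Garg et al., 2020). Because MLLS is sensitive to miscalibration, the predictor is usually recalibrated after training by a variant of temperature scaling (Guo et al., 2017; Alexandari et al., 2020).

Wu et al. (2025) intervene during training instead. In their Versatile Robust Label Shift method (VRLS), each node of a distributed system trains with the confidence penalty of Pereyra et al. (2017). A penalty can change every weight of a model, whereas a temperature is a single number. This suggests a question:

> *How different can an entropy-regularized predictor be from an unregularized one at another temperature?*

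For an unrestricted predictor, this can be decided one input at a time. In a restricted and possibly misspecified class, inputs compete for the same parameters, and the penalty may select a different model altogether. We treat this general case. Our contributions are:

- We give an exact formula for the worst-case price. A temperature depending only on $\zeta$ and $m$ attains it, and no post-hoc map has a better guarantee (Theorem 4.1).
- We find the sharp order for convex classes, where the exponent for weak regularization improves from two to four. No condition number or bound on the logits is needed (Theorem 4.2).
- We compute the first-order price of every continuous symmetric regularizer, which singles out Shannon entropy (Theorem 4.3).
- We bound the difference between the VRLS ratios and the temperature-scaled MLLS ratios on finite samples (Theorem 5.1).

## 2 Density ratio estimation and temperature scaling

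**Density ratio estimation.** Let $m\ge2$, let $\phi$ be the softmax, and let $H$ be Shannon entropy in nats. For logits $z\in\mathbb R^m$ and a label $y\in[m]$, the VRLS loss is
$$\ell_\zeta(z,y)=-\log\phi(z)_y-\zeta H(\phi(z)).\tag{1}$$
Thus $\ell_0$ is cross-entropy. Given a predictor $f$ and positive training label frequencies $\pi$, both VRLS and MLLS return
$$r\in\arg\max\big\{\mathbb E_{\rm te}\log(f(x)^\top r):\ r\ge0,\ \pi^\top r=1\big\}.\tag{2}$$

**Entropy and temperature.** Temperature scaling replaces $z$ by $sz$, where $1/s$ is the temperature. Guo et al. (2017) derive it from an entropy maximization problem, and Seo et al. (2019) use this to relate it informally to entropy-regularized training. In distillation, Zheng and Yang (2024) show that a change of temperature amounts to a Rényi entropy penalty whose order depends on the temperature. These observations concern individual probability vectors. We know of no earlier sharp comparison of the trained predictors over a restricted class. Table 1 lists our results, and Appendix A discusses further work.

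*Table 1: Worst-case price, with $\kappa=\zeta\log m$.*

| Regularizer | Model class | Price |
|---|---|---|
| Shannon, $\zeta<1$ | arbitrary | formula (5), of order $\min\{\kappa^2,\kappa\}$ |
| Shannon, $\zeta<1$ | convex | of order $\min\{\kappa^4,\kappa\}$ |
| Shannon, $\zeta\ge1$ | arbitrary or convex | $\log m$ |
| Other continuous symmetric $\Omega$, $\zeta\to0$ | arbitrary | $\omega(\Omega)\zeta+o(\zeta)$, with $\omega(\Omega)>0$ |

## 3 The Price of Entropy Regularization

Throughout, $\tau=1-\zeta$ and $\kappa=\zeta\log m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\operatorname{osc}$ for the maximum minus the minimum of a vector or function, and $e_y$ for a standard basis vector.

A *problem* consists of a training distribution of $(x,y)$ and a class $\mathcal Z$ of integrable logit maps $x\mapsto z(x)$. The distribution may be a population or a finite sample. We require only that $s\mathcal Z\subseteq\mathcal Z$ for all $s\ge0$, which holds for any network with an unconstrained linear output layer. Put
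$$L_\zeta(z)=\mathbb E_{\rm tr}\,\ell_\zeta(z(x),y),\qquad L^\star=\inf_{z\in\mathcal Z}L_0(z).$$

The *price* of a minimizer $z$ of $L_\zeta$ over $\mathcal Z$ is
$$\inf_{s\ge0}L_0(sz)-L^\star .$$
A small price means that, up to temperature, $z$ nearly solves the unregularized training problem. Let $W(\zeta,m)$ be the supremum of the price over all problems and minimizers. Let $W_{\rm cvx}(\zeta,m)$ be the supremum over problems with convex $\mathcal Z$. Taking $s=0$ gives $W_{\rm cvx}\le W\le\log m$.

The analysis starts from an elementary identity, the Shannon counterpart of the one used by Zheng and Yang (2024).

**Proposition 3.1.** *For real $\zeta$, $s\ge0$ and $f=\phi(z)$,*
$$\ell_0(sz,y)-s\,\ell_\zeta(z,y)=\log\sum_cf_c^s+s\zeta H(f)=\mathrm{KL}(f\|\phi(sz))+(1-s\tau)H(f).\tag{3}$$
*In particular, if $\zeta<1$ and $D(w):=\mathrm{KL}(\phi(\tau w)\|\phi(w))$, then*
$$\ell_\zeta(\tau w,y)=\tau\big(\ell_0(w,y)-D(w)\big).\tag{4}$$

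*Proof.* Since $\phi(sz)_c=f_c^s/\sum_df_d^s$, we have
$$\ell_0(sz,y)=-s\log f_y+\log\sum_cf_c^s,\qquad \mathrm{KL}(f\|\phi(sz))=(s-1)H(f)+\log\sum_cf_c^s.$$
These give (3). For (4), take $z=\tau w$ and $s=1/\tau$. ∎

## 4 Exact Price and Sharp Rates

With $f$ ranging over the open simplex, define
$$M(s)=\sup_f\Big\{\log\sum_cf_c^s+s\zeta H(f)\Big\},\qquad V_m=\sup_f\operatorname{Var}_{c\sim f}(\log f_c).$$

**Theorem 4.1 (Exact Price).** *For $0<\zeta<1$,*
$$W(\zeta,m)=\min_{0\le s\le1/\tau}M(s)\ \asymp\ \min\{\kappa^2,\kappa\}.\tag{5}$$
*For $\zeta\ge1$, $W(\zeta,m)=\log m$. In both cases, one value of $s$, depending only on $\zeta$ and $m$, achieves the upper bound for all problems. The lower bound persists if $z\mapsto sz$ is replaced by an arbitrary problem-dependent map $\mathbb R^m\to\mathbb R^m$. For fixed $m$, $W(\zeta,m)\sim\frac12V_m\zeta^2$ as $\zeta\to0$.*

The proof is in Appendix B. The penalty changes the objective by as much as $\kappa$, but a temperature absorbs all except order $\kappa^2$. In the worst case, the remainder is information that the predictor has discarded.

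**Theorem 4.2 (Convex Classes).** *For $0<\zeta<1$,*
$$W_{\rm cvx}(\zeta,m)\asymp\min\{\kappa^4,\kappa\}.$$
*For $\zeta\ge1$, $W_{\rm cvx}(\zeta,m)=\log m$. The lower bounds hold for finite-dimensional linear classes. If $\kappa\le1/5$, every minimizer $z$ of $L_\zeta$ over a convex class satisfies*
$$L_0(z/\tau)-L^\star\lesssim\kappa^4.\tag{6}$$

The proof is in Appendix C. The theorem applies to multinomial logistic regression, and to the last layer of a network with its features held fixed. It holds although $\ell_\zeta$ is not convex in the logits. For $\zeta\ge1$ and $m=2$, the example is logistic regression with an intercept and one feature. The feature determines the label, yet the regularized minimizer almost ignores it.

Next, let $\Omega$ be a continuous function on the closed simplex that is invariant under permutations of the classes. Define $W_\Omega(\zeta)$ in the same way as $W(\zeta,m)$, for the loss $\ell_0(z,y)+\zeta\Omega(\phi(z))$.

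**Theorem 4.3 (Characterization of Shannon Entropy).** *For fixed $m$ and $\Omega$,*
$$\lim_{\zeta\downarrow0}\frac{W_\Omega(\zeta)}{\zeta}=\omega(\Omega):=\min_{\lambda\in\mathbb R}\operatorname{osc}(\Omega+\lambda H).$$
*The limit is unchanged if arbitrary post-hoc maps are allowed. In particular, $W_\Omega(\zeta)=o(\zeta)$ if and only if $\Omega$ is an affine function of $H$.*

The proof is in Appendix D. Among these regularizers, VRLS therefore uses exactly the one whose first-order effect a temperature can always absorb.

## 5 Ratio Estimation Bounds

We now compare the ratio estimates themselves. In this section $\mathbb E_{\rm tr}$ and $\mathbb E_{\rm te}$ are averages over arbitrary finite samples, and $\mathcal Z$ is a linear space. Suppose $z$ minimizes $L_\zeta$ and $z^0$ minimizes $L_0$. Let $r$ and $r'$ solve (2) for the predictors
$$f=\phi(z)\quad\text{and}\quad f'=\phi(\tau z^0),$$
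respectively. Thus $r$ is the VRLS estimate and $r'$ is the MLLS estimate at temperature $1/\tau$. Let $r_{\max}\le1/\min_c\pi_c$ be their largest entry.

**Assumption 5.1 (Leverage).** There is $R>0$ such that, for every $v\in\mathcal Z$ and every training or test input $x'$,
$$\operatorname{osc}v(x')\le R\,\big(\mathbb E_{\rm tr}\operatorname{Var}_{c\sim\phi(z^0(x))}v_c(x)\big)^{1/2}.$$

**Assumption 5.2 (Identifiability).** For some $\mu>0$, $\mathbb E_{\rm te}[f(x)f(x)^\top]\succeq\mu\operatorname{diag}(\pi)$.

The constant $R$ does not depend on $\zeta$. It is finite whenever the predictions on the training inputs determine those on the test inputs. Assumption 5.2 is a sample version of the eigenvalue condition of Garg et al. (2020) and Wu et al. (2025).

**Theorem 5.1 (Ratio Comparison).** *Under Assumptions 5.1–5.2, if $\kappa\le1/5$ and $R\kappa^2\le1$, then*
$$\sum_c\pi_c|r_c-r'_c|\le\Big(\sum_c\pi_c(r_c-r'_c)^2\Big)^{1/2}\lesssim\frac{R\,r_{\max}^2}{\mu}\,\kappa^2.$$

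The proof is in Appendix E, and it allows estimated ratios equal to zero. The left side is the $\ell_1$ distance between the two estimated test label distributions. In the multi-node setting, their averages over the nodes therefore differ by at most the average of the local bounds.

The effect of the regularizer itself can be of first order. Take two balanced classes and unrestricted logits, and let $x$ be a copy of $y$ that is correct with probability $p\in(\frac12,1)$. VRLS assigns class $x$ the probability $a$ solving $p=a+\zeta a(1-a)\log\frac a{1-a}$. If the true ratio is $r_1^\star\in(0,2)$, then for small $\zeta$ and exact sample frequencies,
$$r_1-1=(r_1^\star-1)\frac{2p-1}{2a-1}.$$
This moves by order $\zeta$ whenever $r_1^\star\ne1$. Theorem 5.1 says that the first-order movement is always that of a change of temperature.

## 6 Conclusions and Limitations

Entropy regularization is temperature scaling, up to a uniformly vanishing price, exactly when $\zeta\log m\to0$. From $\zeta=1$ on, its worst-case guarantee is no better than that of the uniform predictor. MLLS with a tuned temperature is thus a natural baseline for VRLS.

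Our results concern global minimizers without weight decay. The examples with price near $\log m$ use features of widely different magnitudes, so they do not predict failure on normalized image data. Theorem 5.1 needs a cross-entropy minimizer, which does not exist on separable training data. We therefore neither explain nor dispute the gains that Wu et al. (2025) report at $\zeta=1$.

## Appendix

Appendix A covers related work. Appendices B–E prove Theorems 4.1, 4.2, 4.3 and 5.1, in that order.

## A Related work

**Training losses and temperature.** Charoenphakdee et al. (2021) recover the true posterior from the unrestricted minimizer of the focal loss. Komisarenko and Kull (2024) bound this recovery map between two temperature maps in the binary case. Mattei and Loureiro (2026) describe tempering as an information projection onto a level set of entropy. These results do not compare the models that two losses select from a restricted class.

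**Empirical comparisons.** Laves et al. (2019) compare the confidence penalty with temperature scaling experimentally. Wang et al. (2021) observe that regularized networks are harder to recalibrate. Theorems 4.1 and 4.3 quantify a worst-case form of this effect in log loss. Meister et al. (2020) find that a family of entropy regularizers performs similarly after tuning, whereas Theorem 4.3 separates Shannon entropy from the other continuous ones.

**Techniques.** The quantity $V_m$ is studied by Reeb and Wolf (2015). The convexification of a two-dimensional range in Appendices B and D is in the spirit of Harremoës and Vajda (2011). The Hessian comparison in Appendix E follows Bach (2010).

## B Proof of Theorem 4.1

Write $A(z)=\log\sum_ce^{z_c}$. For $p$ in the open simplex, let
$$G(p)=\min_{z\in\mathbb R^m}\sum_yp_y\ell_\zeta(z,y).$$
The loss is unchanged by adding a constant to all logits, and
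$$\ell_\zeta(z,y)\ge\max_cz_c-z_y-\kappa.\tag{7}$$
Hence the minimum is attained, say at $z_p$. At $z=0$ the objective equals $\tau\log m$ and has gradient $m^{-1}\mathbf 1-p$. Therefore
$$-\kappa\le G(p)\le\tau\log m,\tag{8}$$
and the upper inequality is strict unless $p$ is uniform. For $\zeta<1$, put $M^\star=\inf_{0\le s\le1/\tau}M(s)$.

**Upper bound.** For $\zeta\ge1$, take $s=0$. For $\zeta<1$, let $z$ minimize $L_\zeta$. By (4), $L_\zeta(z)\le L_\zeta(\tau w)\le\tau L_0(w)$ for all $w\in\mathcal Z$, so $L_\zeta(z)\le\tau L^\star$. Since $L^\star\ge0$, (3) gives, for $0\le s\le1/\tau$,
$$L_0(sz)\le s\tau L^\star+M(s)\le L^\star+M(s).$$

**Size of $M^\star$.** We have $M(1)=\kappa$. If $\kappa\le1/5$, then $\zeta<1/3$, and Lemma B.1 gives
$$M(1/\tau)=\sup_wD(w)\le\frac{\zeta^2V_m}{2\tau^2}\lesssim\kappa^2.\tag{9}$$
Thus $M^\star\lesssim\min\{\kappa^2,\kappa\}$.

Conversely, uniform $f$ in (3) gives $M(s)\ge(1-s\tau)\log m$. This is at least $\kappa/2$ if $s\le1+\zeta/2$. If $1+\zeta/2\le s\le1/\tau$, take $f_1=2/3$ and the other entries equal. Scaling the logits by $s$ raises the log-odds of class 1 by
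$$u=(s-1)\log(2m-2)\ge\kappa/2.$$
So (3) gives
$$M(s)\ge\log\frac{1+2e^u}{3}-\frac{2u}3\gtrsim\min\{u^2,u\}.$$
This proves $M^\star\asymp\min\{\kappa^2,\kappa\}$.

**Dual form.** The identity $A(sz)=\sup_p\{H(p)+s\,p^\top z\}$ and the definition of $G$ give
$$M(s)=\sup_z\{A(sz)-sA(z)+s\zeta H(\phi(z))\}=\sup_p\{H(p)-sG(p)\}.$$
By (8), $M$ is Lipschitz, so $M^\star$ is attained. Let $S$ be the convex hull of the points $(H(p),G(p))$. The minimax theorem, applied to $h-sg$ on the compact convex sets $[0,1/\tau]$ and $\overline S$, yields
$$M^\star=\sup_{(h,g)\in S}\{h-g_+/\tau\},\qquad g_+=\max\{g,0\}.\tag{10}$$

**Lower bound for $\zeta<1$.** Fix $0<\eta<M^\star/2$. By (10), there is a finitely supported random probability vector $P$ such that $h=\mathbb EH(P)$ and $g=\mathbb EG(P)$ satisfy $h-g_+/\tau\ge M^\star-\eta$. Define $\theta$ by
$$\theta\log m=g_+/\tau+\eta.$$
Since $h\le\log m$, we have $\theta\in(0,1)$. Take $\Lambda,J$ from Lemma B.2 with tolerance $\tau\eta/2$.

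Draw $P$, and then draw $y\sim P$. Using independent randomness, set $v=0$ with probability $\theta$, and otherwise set $v=\Lambda^je_y$ with $j$ uniform on $[J]$. Let $x=(P,v)$ and
$$\mathcal Z=\{x\mapsto sz_P:s\ge0\}\cup\{x\mapsto sv:s\ge0\}.$$
On the first ray, $L_\zeta$ has minimum $g$, attained at $s=1$. On the second,
$$L_\zeta(sv)\ge\theta\tau\log m-\tau\eta/2>g.$$
Every minimizer is therefore a function of $P$. After any post-hoc map, its cross-entropy is at least the conditional entropy $h$ of $y$ given $P$. Meanwhile $L^\star\le\lim_{s\to\infty}L_0(sv)=\theta\log m$. The excess is at least $M^\star-2\eta$.

**Lower bound for $\zeta\ge1$.** Use the same construction with $\theta=0$ and a constant nonuniform $P=p$. By (8), $G(p)<\tau\log m\le0$. Lemma B.2 with a small tolerance gives $L_\zeta(sv)>G(p)$ for all $s$. Hence every minimizer is constant in $x$, while $L^\star=0$. The excess after any post-hoc map is at least $H(p)$, which can be arbitrarily close to $\log m$.

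**Asymptotics.** Fix $m$ and let $s$ attain $M^\star$. Then $0\le(1-s\tau)\log m\le M^\star=O(\zeta^2)$, so $s=1+\zeta+O(\zeta^2)$. For each fixed $f=\phi(z)$,
$$M^\star\ge\mathrm{KL}(f\|\phi(sz))=\tfrac12\zeta^2\operatorname{Var}_{c\sim f}(\log f_c)+o(\zeta^2).$$
Together with (9), this completes the proof. ∎

**Lemma B.1 (Second-order Remainder).** *If $c\sim f$, then $-\log f_c$ is stochastically dominated by $\log m+\xi$, where $\xi$ is standard exponential. In particular, $V_m\lesssim\log^2m$. For every real $\zeta<1$,*
$$D(w)=\int_\tau^1(1-s)\,\partial_s^2A(sw)\,ds\le\frac{\zeta^2V_m}{2\min\{\tau,1\}^2}.\tag{11}$$

*Proof.* The classes with $f_c<e^{-u}/m$ have total mass at most $e^{-u}$, which proves the domination. For $a(s)=A(sw)$ we have $D(w)=a(1)-a(\tau)-(1-\tau)a'(\tau)$, so the integral is Taylor's remainder. Finally, with $f=\phi(sw)$,
$$a''(s)=\operatorname{Var}_{c\sim f}(w_c)=s^{-2}\operatorname{Var}_{c\sim f}(\log f_c)\le V_m/s^2.\qquad∎$$

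**Lemma B.2 (Many Scales).** *For $\zeta>0$ and any tolerance $\eta>0$, there are $\Lambda>1$ and $J\in\mathbb N$ such that, for all $s\ge0$,*
$$\frac1J\sum_{j=1}^J\ell_\zeta(s\Lambda^je_y,y)\ge\min\{0,\tau\log m\}-\eta.$$

*Proof.* On $[0,\infty)$, the function $t\mapsto\ell_\zeta(te_y,y)$ is continuous and at least $-\kappa$. It equals $\tau\log m$ at zero and tends to zero at infinity. It is therefore at least $\min\{0,\tau\log m\}-\eta/2$ outside some interval $[t_0,t_1]\subset(0,\infty)$. If $\Lambda>t_1/t_0$, at most one $s\Lambda^j$ lies in this interval. Take $J\ge2\kappa/\eta$. ∎

## C Proof of Theorem 4.2

Write $d(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

**Upper bound.** For $\kappa>1/5$ it follows from Theorem 4.1. Let $\kappa\le1/5$, and put $w=z/\tau$ and $\mathcal E=L_0(w)-L^\star$. Choose $w'\in\mathcal Z$ with $L_0(w')\le L^\star+\eta$, and abbreviate $d=d(\phi(w(x)),\phi(w'(x)))$.

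Since $L_\zeta(\tau w)\le L_\zeta(\tau w')$, identity (4) and Lemma C.1 give
$$\mathcal E-\eta\le\mathbb E[D(w)-D(w')]\lesssim\kappa^2(\mathbb E d^2)^{1/2}.\tag{12}$$
On the other hand,
$$A\Big(\frac{w+w'}2\Big)-\frac{A(w)+A(w')}2=\log\sum_c\sqrt{\phi(w)_c\phi(w')_c}\le-\frac{d^2}2.$$
The midpoint belongs to $\mathcal Z$, so its cross-entropy is at least $L^\star$. Hence $\mathbb Ed^2\le\mathcal E+\eta$. Substituting into (12) and letting $\eta\to0$ gives $\mathcal E\lesssim\kappa^2\sqrt{\mathcal E}$, which is (6).

**Lower bound for $\zeta<1$ and $\kappa\le3/2$.** Take two equally likely inputs $i=1,2$ and the linear class $z(i)=u_ie_1$, $u\in\mathbb R^2$. Let $\sigma(t)=e^t/(e^t+m-1)$, and set
$$t_1=\log(1.1(m-1)),\qquad t_2=\log(1.2(m-1)),\qquad a_i=\sigma(t_i).$$
Then $a_1=11/21$, $a_2=6/11$, $t_i\ge\frac18\log m$ and $\zeta t_ia_i<0.92$. At input $i$, give label 1 the probability
$$p_i=a_i+\zeta t_ia_i(1-a_i)\in[0.5,\,0.97],$$
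and split the remainder equally among the other labels.

As a function of $a=\sigma(u_i)$, the conditional regularized risk is strictly convex, with derivative $\frac{a-p_i}{a(1-a)}+\zeta u_i$. Its minimizer is therefore $u_i=t_i$. Cross-entropy is minimized at
$$u_i^0=t_i+\log\frac{1+\zeta t_i(1-a_i)}{1-\zeta t_ia_i}=t_i\big(1+\rho(t_i,a_i)\big),\qquad\rho(t,a):=\int_0^1\frac{\zeta\,dv}{1+\zeta t(v-a)}.$$
The function $\rho(\cdot,a_1)$ is convex on $[0,t_2]$ and has derivative $\zeta^2(a_1-\frac12)>0$ at zero, so it is increasing. Hence
$$\rho(t_2,a_2)-\rho(t_1,a_1)\ge\rho(t_2,a_2)-\rho(t_2,a_1)\ge\frac{\zeta^2t_2(a_2-a_1)}{(1+\zeta t_2)^2}\gtrsim\zeta\kappa.$$
For every $s$, at least one input therefore has $|st_i-u_i^0|\gtrsim\kappa^2$. The excess cross-entropy at that input is the binary divergence between $p_i$ and $\sigma(st_i)$. Since $p_i\in[0.5,0.97]$, this divergence is $\gtrsim\min\{|st_i-u_i^0|^2,1\}\gtrsim\kappa^4$.

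**Lower bound for $\zeta<1$ and $\kappa>3/2$.** Let $\nu$ be the uniform vector, $\theta=\zeta/100$, and $p=(1-\theta)e_1+\theta\nu$. Evaluate the regularized risk at the prediction $\frac23e_1+\frac13\nu$, whose entropy is at least $\frac13\log m$. This gives
$$G(p)\le\log\tfrac32+\theta\log(3m)-\tfrac\kappa3\le\log\tfrac32-0.3\,\kappa<0.$$
Lemma C.2 yields $W_{\rm cvx}\ge H(p)\ge\kappa/100$.

**Lower bound for $\zeta\ge1$.** By (8), Lemma C.2 applies to every nonuniform $p$ in the open simplex. Let $p$ tend to the uniform vector. ∎

**Lemma C.1 (Hellinger Continuity).** *If $0<\kappa\le1/5$, then for all $w,w'\in\mathbb R^m$,*
$$|D(w)-D(w')|\lesssim\kappa^2\,d(\phi(w),\phi(w')).$$

*Proof.* For $s\in[\tau,1]$, put $g(s)=\phi(sw)$, $t_c=-\log g_c(s)$ and $Y_c=H(g(s))-t_c$. Differentiating the integral in (11) with respect to $w$ gives
$$\partial_cD(w)=\int_\tau^1(1-s)B_c(s)\,ds,$$
where
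$$B_c(s)=\partial_s^2[s\,g_c(s)]=\frac{g_c(s)}s\Big(2Y_c+Y_c^2-\sum_kg_k(s)Y_k^2\Big).$$
By Lemma B.1 and $s\ge2/3$, we have $|B_c(s)|\lesssim g_c(s)(t_c+\log m)^2$.

Since $1/s\ge1$,
$$g_c(1)=\frac{g_c(s)^{1/s}}{\sum_kg_k(s)^{1/s}}\ge g_c(s)^{1/s},$$
so $g_c(s)/g_c(1)\le e^{\zeta t_c/\tau}$. The hypothesis gives $\zeta/\tau\le1/2$ and $\kappa/\tau\le0.3$. The domination in Lemma B.1 now yields
$$\sum_c\frac{B_c(s)^2}{g_c(1)}\lesssim\mathbb E\Big[e^{(\zeta/\tau)(\log m+\xi)}(2\log m+\xi)^4\Big]\lesssim\log^4m.$$
By Minkowski's inequality, for every $w$,
$$\Big(\sum_c\frac{(\partial_cD(w))^2}{\phi(w)_c}\Big)^{1/2}\lesssim\zeta^2\log^2m=\kappa^2.\tag{13}$$

Let $u(t)$, $0\le t\le1$, be the segment from $\sqrt{\phi(w)}$ to $\sqrt{\phi(w')}$. Its endpoints are positive unit vectors, so $\|u(t)\|_2\ge1/\sqrt2$. Also $\phi(2\log u)_c=u_c^2/\|u\|_2^2$. By Cauchy–Schwarz and (13),
$$\Big|\frac{d}{dt}D(2\log u)\Big|=2\Big|\sum_c\partial_cD(2\log u)\,\frac{\dot u_c}{u_c}\Big|\lesssim\kappa^2\|\dot u\|_2.$$
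Since $D$ is invariant under adding a constant to all logits, integration proves the claim. ∎

**Lemma C.2 (Ignoring a Perfect Feature).** *Let $p$ be in the open simplex with $G(p)<\min\{0,\tau\log m\}$. Then there are problems with finite-dimensional linear classes whose price is at least $H(p)-\epsilon$, for every $\epsilon>0$.*

*Proof.* Draw $y\sim p$ and an independent uniform $j\in[J]$. Put $x=\Lambda^je_y$, with $\Lambda,J$ chosen below. Use the class $z(x)=w+bx$, where $\sum_cw_c=0$ and $b\in\mathbb R$. Letting $b\to\infty$ shows that $L^\star=0$.

Write $\|w\|=\operatorname{osc}w$, $g=G(p)$, $p_{\min}=\min_yp_y$, and
$$F(w,\beta)=\sum_yp_y\ell_\zeta(w+\beta e_y,y)\ge-\kappa.$$
Then $L_\zeta(z)=J^{-1}\sum_jF(w,b\Lambda^j)$ and $\min_wF(w,0)=g$. Set $N=2\kappa/p_{\min}$ and fix $0<\eta<|g|/2$. There are $T\ge\kappa$ and $\delta\in(0,\eta]$ such that:

1. If $\|w\|>N$ and $|\beta|\le\|w\|/2$, then $F\ge0$. Indeed, (7) gives $F\ge p_{\min}(\|w\|-|\beta|)-\kappa$.
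2. If $|\beta|\ge\|w\|+T$, then $F\ge-\eta$. For $\beta>0$, the correct logit leads by at least $T$, so the entropy is small. For $\beta<0$, use (7).
3. If $\|w\|\le N$ and $|\beta|\le\delta$, then $F(w,\beta)\ge F(w,0)-\eta$, by uniform continuity.

For each $w$, the values of $|\beta|$ not covered by these cases lie in an interval whose endpoints have ratio at most $\max\{2+2T/N,(N+T)/\delta\}$. Choose $\Lambda$ larger than this, and $J\ge\kappa/\eta$. At most one index $j$ is then uncovered. If $\alpha$ is the fraction of indices in case 3, it follows that
$$L_\zeta(z)\ge\alpha F(w,0)-2\eta.$$
On the nonempty closed set $\{L_\zeta\le g\}$ we therefore have
$$\alpha\ge1-2\eta/|g|>0,\qquad F(w,0)\le g+2\eta.$$
The first inequality bounds $w$ and $b$, so a minimizer exists. Since $F(0,0)=\tau\log m>g$, the second shows that the minimizer's $\|w\|$ stays bounded away from zero as $\eta\to0$.

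For an index in case 3, the conditional cross-entropy of $sz$ is at least
$$\max\{\,s\,p_{\min}(\|w\|-\eta),\ H(p)-s\eta\,\}.$$
The second bound holds because $\ell_0$ is 1-Lipschitz in each logit. For small $\eta$, the first bound exceeds $H(p)$ whenever $s\ge s_0$, with $s_0$ independent of $\eta$. Hence the price is at least $\alpha(H(p)-s_0\eta)$, which tends to $H(p)$. ∎

## D Proof of Theorem 4.3

The minimum defining $\omega=\omega(\Omega)$ is attained because $\operatorname{osc}(\Omega+\lambda H)$ is continuous and tends to infinity with $|\lambda|$.

**Upper bound.** Let $\lambda$ attain it. The loss $\ell_0+\zeta\Omega$ differs from $\ell_{\lambda\zeta}$ by a function of oscillation $\zeta\omega$. For small $\zeta$, any minimizer $z$ therefore satisfies
$$L_{\lambda\zeta}(z)\le\inf_{\mathcal Z}L_{\lambda\zeta}+\zeta\omega\le(1-\lambda\zeta)L^\star+\zeta\omega.$$
Apply (4) and (11) with $\lambda\zeta$ in place of $\zeta$, which is allowed for either sign of $\lambda$. This gives
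$$L_0\big(z/(1-\lambda\zeta)\big)\le L^\star+\zeta\omega+O(\zeta^2),$$
uniformly over problems.

**Lower bound.** Let $S$ consist of the pairs
$$\big(\mathbb EH(P_2)-\mathbb EH(P_1),\ \mathbb E\Omega(P_2)-\mathbb E\Omega(P_1)\big),$$
where $P_1,P_2$ are finitely supported random vectors in the open simplex. This set is bounded and convex, and its first coordinate covers a neighborhood of zero. The concave function $\psi(a)=\sup\{b:(a,b)\in S\}$ therefore has a supergradient $-\lambda'$ at zero. Thus $b+\lambda'a\le\psi(0)$ on $S$. Taking constant $P_1,P_2$ gives
$$\omega\le\operatorname{osc}(\Omega+\lambda'H)\le\psi(0).$$

We may assume $\omega>0$. Given $0<\omega'<\omega$, choose $P_1,P_2$ with the same expected entropy $h>0$ and with $\mathbb E\Omega(P_2)-\mathbb E\Omega(P_1)>\omega'$. Mix the law of $P_2$, with weight $O(\zeta)$, with a fixed interior point of entropy less than $h$. This gives $P_2'$ such that
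$$\mathbb EH(P_2')=h-\zeta\omega',\qquad\mathbb E\Omega(P_2')=\mathbb E\Omega(P_2)+O(\zeta).$$

Randomly permuting coordinates preserves these expectations and makes the means of $P_1$ and $P_2'$ uniform. We can then couple both to one uniform label $y$, conditionally independently given $y$, so that $y\mid P_1\sim P_1$ and $y\mid P_2'\sim P_2'$. Let $x=(P_1,P_2')$, and let $\mathcal Z$ be the union of the rays through $\log P_1$ and $\log P_2'$.

By Pinsker's inequality and uniform continuity of $\Omega$,
$$\inf_f\{\mathrm{KL}(p\|f)+\zeta\Omega(f)\}\ge\zeta\Omega(p)-o(\zeta)$$
uniformly in $p$. The regularized risk on the second ray is therefore at least
$$h-\zeta\omega'+\zeta\,\mathbb E\Omega(P_2)-o(\zeta).$$
For small $\zeta$ this exceeds $h+\zeta\,\mathbb E\Omega(P_1)$, the regularized risk of $\log P_1$. Along the first ray the risk is either constant or tends to infinity, so a global minimizer exists and lies on that ray.

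After any post-hoc map, this minimizer has cross-entropy at least $h$. Since $L^\star\le h-\zeta\omega'$, its excess is at least $\zeta\omega'$. Let $\omega'\uparrow\omega$. ∎

## E Proof of Theorem 5.1

**Closeness of the logits.** Put $\delta=z/\tau-z^0\in\mathcal Z$, and define
$$\varrho^2=\mathbb E_{\rm tr}\operatorname{Var}_{c\sim\phi(z^0(x))}\delta_c(x),\qquad u=R\varrho.$$
By Assumption 5.1, $\operatorname{osc}\delta(x)\le u$ at every training and test input. Hence $\phi(z^0+t\delta)\ge e^{-tu}\phi(z^0)$ coordinatewise for $t\ge0$.

A variance is the minimum second moment about a center. The function $\chi(t)=L_0(z^0+t\delta)$ therefore satisfies $\chi''(t)\ge e^{-tu}\varrho^2$. Also $\chi'(0)=0$. Integrating twice and using (6),
$$e^{-u}+u-1\le R^2\big(\chi(1)-\chi(0)\big)\lesssim R^2\kappa^4.$$
The left side is $\gtrsim\min\{u^2,u\}$ and $R\kappa^2\le1$, so $u\lesssim R\kappa^2$.

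The logits of $f$ and $f'$ differ by $\tau\delta$. Consequently, at every test input,
$$\Big|\frac{f_c}{f^\top r'}-\frac{f'_c}{f'^\top r'}\Big|\le(e^u-1)\frac{f'_c}{f'^\top r'}.\tag{14}$$

**Closeness of the ratios.** Put $v=r-r'$, $\|v\|_\pi^2=\sum_c\pi_cv_c^2$, and
$$U=\frac{f^\top r}{f^\top r'},\qquad U'=\frac{f'^\top r}{f'^\top r'}.$$
First-order optimality in (2) gives $\mathbb E_{\rm te}U^{-1}\le1$ and $\mathbb E_{\rm te}U'\le1$. Comparing $r'$ with the feasible point $e_c/\pi_c$ also gives $\mathbb E_{\rm te}[f'_c/f'^\top r']\le\pi_c$. By Assumption 5.2 and (14),
$$\begin{aligned}\frac{\mu\|v\|_\pi^2}{r_{\max}^2}&\le\mathbb E_{\rm te}\frac{(f^\top v)^2}{(f^\top r)(f^\top r')}=\mathbb E_{\rm te}[U+U^{-1}-2]\le\mathbb E_{\rm te}[U-U']\\&=\sum_cv_c\,\mathbb E_{\rm te}\Big[\frac{f_c}{f^\top r'}-\frac{f'_c}{f'^\top r'}\Big]\le(e^u-1)\sum_c\pi_c|v_c|.\end{aligned}$$
Finally, $\sum_c\pi_c|v_c|\le\|v\|_\pi$ by Cauchy–Schwarz, and $e^u-1\lesssim R\kappa^2$. This proves the theorem. ∎
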